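# On the log-concave minorants of nearly log-concave functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $F$ be a positive continuous function on a convex body in $\mathbf R^n$, $n\ge3$, whose logarithm is concave up to an additive error $\beta$. We show that $F$ lies above a log-concave function whose integral is smaller than that of $F$ by a factor of at most $(C(1+\beta)^3\ln n)^{\beta/\ln2}$, where $C$ is a universal constant. The Hyers–Ulam theorem gives a factor of about $n^{\beta/\ln 2}$. For every fixed $\beta$ our bound is optimal up to a constant factor, even for polynomial-time computable functions on the cube.

## 1 Introduction

Let $F$ be a positive continuous function on a convex body $K\subset\mathbf R^n$, for instance a cube, and let $I(F)$ denote its integral over $K$. We study how much of $I(F)$ can be captured by a log-concave function that stays below $F$, when $F$ itself is nearly log-concave.

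Nearly log-concave functions entered the theory of integration with the work of Applegate and Kannan ([1]). Put $f=\ln F$, and assume that for all $x,y\in K$ and $\lambda\in[0,1]$,

$$f(\lambda x+(1-\lambda)y)\ \ge\ \lambda f(x)+(1-\lambda)f(y)-\beta. \tag{1}$$

Their algorithm approximates $I(F)$ on the unit cube with a number of evaluations that is polynomial in $n$, in $e^\beta$, and in the Lipschitz constant $\alpha$ of $f$ for the maximum norm. Random walks for the same class were later applied to optimization in [3]. Koutis ([17]) showed that some restriction on $\beta$ is needed: if only $\alpha$ and the evaluation time are polynomially bounded, then even a $2^{n^k}$-approximation of $I(F)$ is NP-hard.

Koutis interprets $\beta$ as a distance from log-concavity. Inequality (1), however, involves only three collinear points at a time, and it does not exhibit any log-concave function near $F$. Since the quantity of interest is the integral, it is natural to ask how much of it must be given up in order to make $F$ log-concave.

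**Definition 1.1.** *A positive continuous function $F$ on $K$ is $\beta$-log-concave if $f=\ln F$ satisfies (1). A log-concave minorant of $F$ is a log-concave function $L\ge 0$ with $I(L)>0$ and $L\le F$ everywhere on $K$. The gap $\Gamma(F)$ is the infimum of $I(F)/I(L)$ over all log-concave minorants.*

The classical bound comes from the theorem of Hyers and Ulam ([15]). In the form due to Cholewa ([9]), it says that the concave envelope of $f$ exceeds $f$ by at most $\beta\lceil\log_2(n+1)\rceil$. Lowering the envelope by this amount gives

$$\Gamma(F)\le(2n+2)^{\beta/\ln2}.$$

Dilworth, Howard and Roberts ([10]) found the best constant in the Hyers–Ulam theorem, and it is $\log_2n+O(1)$. So uniform approximation cannot do substantially better, and we know of no better earlier bound on $\Gamma(F)$. We show that $n$ can be replaced by $\ln n$, and that the resulting power of $\ln n$ is exact. Throughout, $n\ge3$, and $C,c$ denote positive universal constants that may change from line to line.

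**Theorem 1.2.** *For every $\beta\ge0$, every $\beta$-log-concave function $F$ on a convex body in $\mathbf R^n$ has a log-concave minorant $L$ with*

$$I(F)\ \le\ \big(C(1+\beta)^3\ln n\big)^{\beta/\ln2}\,I(L).$$

**Theorem 1.3.** *Let $\beta>0$ and $\lceil\beta/\ln2\rceil\le\sqrt n$. There is a polynomial-time computable $\beta$-log-concave function $F$ on $[0,1]^n$, with $\alpha\le4n^2$, such that*

$$\Gamma(F)\ \ge\ \Big(\frac{\ln n}{41}\Big)^{\beta/\ln2}.$$

For fixed $\beta$, the largest possible gap is therefore $\Theta((\ln n)^{\beta/\ln2})$. In the whole range $\beta=O(\log n)$, where the algorithm of [1] is polynomial, it is $(\ln n)^{\Theta(\beta)}$ for large $n$.

In probabilistic terms, the distribution $F/I(F)$ is a mixture in which a log-concave component has weight $I(L)/I(F)$. As $n\to\infty$, a weight tending to 1 can be guaranteed if and only if $\beta=o(1/\log\log n)$.

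Theorem 1.2 also gives a sharp approximate form of the Hermite–Hadamard inequality. Here too the Hyers–Ulam theorem would give an error of about $\beta\log_2n$.

**Corollary 1.4.** *Let $f$ be continuous and satisfy (1) on a convex body $K\subset\mathbf R^n$ with centroid $z$. Then*

$$\frac1{\mathrm{vol}(K)}\int_Kf(x)\,dx-f(z)\ \le\ \beta(\log_2\ln n+C).$$

*On a simplex, the left side can be at least $\beta(\log_2\ln n-3)$.*

We mention some related work. The largest log-concave component of a density has been studied as a statistical parameter in [2]. Stability theorems for the Prékopa–Leindler inequality, such as [7], produce log-concave functions close to a given one in $L^1$. Their constants depend on the dimension, and they give no pointwise domination. Talagrand's convexity problem (see [14]) is a question of a similar kind for sets, and concerns large convex subsets of sums of large sets in Gaussian space.

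Our proof relies on two recent results: the Gaussian comparison theorem of Bizeul and Klartag ([4]), and the Kannan–Lovász–Simonovits (KLS) bound, proved by Bizeul, Klartag and Lehec ([5]) building on a criterion of Song and Zhang.

Section 2 describes the ideas, Section 3 contains the proofs, and Section 4 discusses what remains open.

## 2 Overview

The obstruction is already visible for $\beta=\ln2$ and $F(x)=e^{-\sum x_i}(1+\|x\|_\infty)$ on the positive orthant. At a typical point the second factor is about $\ln n$, but at the mean $(1,\dots,1)$ of the exponential distribution it equals 2. By Jensen's inequality, a log-concave minorant is limited by its value at its own mean. So it loses a factor of order $\ln n$.

For the upper bound we take the log-concave density closest to $F/I(F)$ in relative entropy, and scale it down until it fits under $F$. We examine a point where it almost touches $F$, and move this point to the origin. The optimality of the density supplies two centered random vectors $X$ and $X'$, the first of them log-concave. The logarithm of the scaling factor is bounded by the error in Jensen's inequality for a nearly convex function of $X'$, minus a multiple of the relative entropy between the two vectors.

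It remains to bound this error. By (1), averaging $k$ copies of $X'$ costs $\beta\log_2k$. We can stop averaging as soon as the *reflection* of the average through the origin is small in a suitable gauge. The copies need not be independent. We write $X'$ as a difference of two Gaussian vectors plus a remainder, and chain the copies so that the Gaussian terms cancel. Then $k=O(\ln n)$ copies suffice. A second round of averaging disposes of the remainder, and accounts for the factor $(1+\beta)^3$.

## 3 The Proof

### 3.1 Preliminaries

The case $\beta=0$ is trivial, so we assume $\beta>0$ and put $b=\beta/\ln2$. A function $W$ is *$\beta$-convex* if $-W$ satisfies (1). The following form of Jensen's inequality is the usual tree argument for such functions (compare [9, 10]).

**Lemma 3.1.** *Let $W$ be $\beta$-convex on a convex set, and let $\sum\lambda_ix_i$ be a finite convex combination of points of this set. If the integers $d_i\ge0$ satisfy $\sum2^{-d_i}\le1$, then*

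$$W\Big(\sum\lambda_ix_i\Big)\le\sum\lambda_iW(x_i)+\beta\sum\lambda_id_i.$$

*Proof.* We may assume that all $\lambda_i$ are positive. By Kraft's inequality there is a binary tree whose leaves are the $x_i$, at depths $d_i$. Give each node the total weight and the weighted mean of the leaves below it, and apply $\beta$-convexity at each node with two children. A node of weight $w$ contributes an error of at most $\beta w$. The weights of the internal nodes add up to $\sum\lambda_id_i$. $\square$

We write $D(X'\|X)$ for the relative entropy of the law of $X'$ with respect to that of $X$. For measurable $g$ bounded below, we have the standard inequality

$$\mathbf Eg(X')\le D(X'\|X)+\ln\mathbf Ee^{g(X)}. \tag{2}$$

A *gauge* $\|\cdot\|$ is a finite, nonnegative, convex and positively homogeneous function on $\mathbf R^n$. It need not be even. The Euclidean norm is denoted by $|\cdot|$. A random vector is *log-concave* if it has a log-concave density, and *isotropic* if it has mean 0 and identity covariance.

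Let $\psi^2\ge1$ be the supremum of the Poincaré constants of isotropic log-concave vectors in $\mathbf R^n$. The KLS bound ([5, Theorem 1.1]) states that $\psi\le C$. We keep $\psi$ explicit until the last step. For an isotropic log-concave vector $X$ with bounded support, we use the following facts.

**(A)** For every 1-Lipschitz function $g$, we have $\mathbf E\exp\big((g(X)-\mathbf Eg(X))/\psi\big)\le3$. This is a standard consequence of the Poincaré inequality ([6]).

**(B)** If $Z$ is a standard Gaussian vector, then $\mathbf E\|Z\|\le C\psi\sqrt{\ln n}\ \mathbf E\|X\|$ for every gauge ([4, Theorem 1.5]).

**(C)** There are a Brownian motion $B_t$ and a continuous adapted matrix process $\Sigma_t$, with $\Sigma_0=\mathrm{Id}$ and $0\preceq\Sigma_t\preceq\mathrm{Id}/t$, such that $a_t=\int_0^t\Sigma_u\,dB_u$ is a bounded martingale whose limit has the law of $X$. For $t_0=c/(\psi^2\ln n)\le 1$,

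$$\mathbf P\big(\Sigma_t\preceq2\,\mathrm{Id}\ \text{ for all }t\le t_0\big)\ge1-n^{-20}.$$

This is Eldan's stochastic localization ([12]). The statements above are in [4], Corollary 2.2 and formulas (27), (33) and (44).

### 3.2 A Difference of Two Gaussians

The first half of the next proof uses an observation of Maurey, in the manner of Eldan and Lehec ([13]).

**Lemma 3.2.** *Let $X$ be isotropic and log-concave with bounded support, and let $D=D(X'\|X)<\infty$. On a suitable probability space,*

$$X'=s(Z-Z')+\Delta,$$

*where $Z,Z'$ are possibly dependent standard Gaussian vectors, $s$ is a number with $0<s\le C\psi\sqrt{\ln n}$, and $\Delta$ is bounded with $\mathbf E|\Delta|\le3\psi(1+D)$.*

*Proof.* Realize $X$ as the limit of the martingale in (C). Let $\tau$ be the minimum of $t_0$ and $\inf\{t:\|\Sigma_t\|_{\rm op}>2\}$, and set

$$M=\int_0^\tau\Sigma_t\,dB_t+\int_{t_0}^\infty\Sigma_t\,dB_t.$$

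The total quadratic variation $Q$ of this integral satisfies $Q\preceq v\,\mathrm{Id}$, where $v=4t_0+1/t_0$. Take an independent standard Gaussian vector $Z''$, and put $M_\pm=M\pm(v\,\mathrm{Id}-Q)^{1/2}Z''$. For $\theta\in\mathbf R^n$,

$$\mathbf Ee^{i\theta\cdot M_\pm}=e^{-v|\theta|^2/2}\ \mathbf Ee^{i\theta\cdot M+\theta\cdot Q\theta/2}=e^{-v|\theta|^2/2},$$

because the middle expectation is that of the limit of a bounded exponential martingale. Hence $Z=M_+/\sqrt v$ and $Z'=-M_-/\sqrt v$ are standard Gaussian, and $M=s(Z-Z')$ with $s=\sqrt v/2$.

The vector $X-M=a_{t_0}-a_\tau$ is bounded. Its second moment is at most $\mathbf E|X|^2=n$, and it vanishes outside an event of probability at most $n^{-20}$. By the Cauchy–Schwarz inequality, $\mathbf E|X-M|\le1$.

By (2) and (A), every 1-Lipschitz $g$ satisfies $\mathbf Eg(X')-\mathbf Eg(X)\le\psi(D+\ln3)$. Kantorovich duality gives a coupling with $\mathbf E|X'-X|\le\psi(D+\ln3)$. Draw $X'$ given $X$ according to this coupling, and put $\Delta=X'-M$. Since $D<\infty$, the vector $X'$ lies in the support of $X$, so $\Delta$ is bounded. Finally, $\mathbf E|\Delta|\le1+\psi(D+\ln3)\le3\psi(1+D)$. $\square$

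### 3.3 A Jensen Inequality for Nearly Convex Functions

**Proposition 3.3.** *Let $X$ be a centered log-concave vector with bounded support, and let $\|\cdot\|$ be a gauge with $\mathbf E\|X\|\le2$. Let $X'$ be a centered vector with values in an open convex set $\Omega$, and let $D=D(X'\|X)<\infty$. Suppose that $W$ is bounded, continuous and $\beta$-convex on $\Omega$, and that*

$$W(y)\ge-3\beta\,(1+\|{-y}\|)\qquad\text{for all }y\in\Omega. \tag{3}$$

*Then*

$$-\mathbf EW(X')\le\beta\log_2\big(C\psi^5(1+D)^3\ln n\big).$$

*Proof.* The statement is invariant under invertible linear maps, so we assume that $X$ is isotropic. If a linear function $\theta\cdot x$ is dominated by the gauge, then

$$2\ge\mathbf E(\theta\cdot X)_+=\tfrac12\,\mathbf E|\theta\cdot X|\ge c|\theta|.$$

The last step is the equivalence of first and second moments for log-concave variables. The gauge is the supremum of these linear functions, so

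$$\|x\|\le C|x|\qquad\text{for all }x\in\mathbf R^n. \tag{4}$$

*The first average.* Take $(Z,Z',\Delta)$ from Lemma 3.2, and note that $\mathbf E\Delta=0$. Let $k$ be the power of two with $\psi^2\ln n\le k<2\psi^2\ln n$. Start from a standard Gaussian vector $Z_0$. For $j=1,\dots,k$, draw $(Z_j,\Delta_j)$ from the conditional law of $(Z',\Delta)$ given $Z=Z_{j-1}$.

Since $Z$ and $Z'$ have the same law, induction shows that each triple $(Z_{j-1},Z_j,\Delta_j)$ has the law of $(Z,Z',\Delta)$. Thus each vector $s(Z_{j-1}-Z_j)+\Delta_j$ is a copy of $X'$. The average of these $k$ copies is

$$Y=P+R,\qquad P=\frac sk(Z_0-Z_k),\qquad R=\frac1k\sum_{j=1}^k\Delta_j.$$

Here $R$ is bounded and centered, with $\mathbf E|R|\le3\psi(1+D)$. By (B) and the symmetry of the Gaussian law,

$$\mathbf E\|{-P}\|\le\frac{2s}k\,\mathbf E\|Z\|\le\frac{C\psi^2\ln n}{k}\le C. \tag{5}$$

By Lemma 3.1,

$$\mathbf EW(Y)\le\mathbf EW(X')+\beta\log_2k. \tag{6}$$

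*The second average.* We reduce $R$ by a stratified version of Maurey's empirical method. Let $J=\lfloor\log_2\max(1,|R|)\rfloor$ and $p_i=\mathbf P(J=i)$. The variable $J$ takes finitely many values, and

$$|R|<2^{J+1},\qquad\mathbf EJ\le\log_2(1+\mathbf E|R|)\le\log_2\big(4\psi(1+D)\big).$$

For each $i$ with $p_i>0$, take $4^i$ samples of $(Y,P,R)$ conditioned on $J=i$, and give each of them weight $p_i4^{-i}$. All samples are independent. Let $(Y^*,P^*,R^*)$ be their weighted average, so that $Y^*=P^*+R^*\in\Omega$.

For any integrable function of $(Y,P,R)$, its weighted average over the samples has the same expectation as the function itself. In particular $\mathbf ER^*=0$, and by convexity $\mathbf E\|{-P^*}\|\le\mathbf E\|{-P}\|$. By independence,

$$\mathbf E|R^*|^2\le\sum_i4^i\,(p_i4^{-i})^2\,4^{i+1}\le4.$$

Together with (4) and (5), this gives $\mathbf E\|{-Y^*}\|\le C$. Hence $\mathbf EW(Y^*)\ge-C\beta$, by (3).

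Now apply Lemma 3.1 with depth $3i+1$ for each sample of stratum $i$. This is allowed because $\sum_{i\ge0}4^i2^{-3i-1}=1$. We obtain

$$-C\beta\le\mathbf EW(Y^*)\le\mathbf EW(Y)+\beta(3\,\mathbf EJ+1).$$

The proposition follows from (6) and the bounds on $k$ and $\mathbf EJ$. $\square$

Given the KLS bound, the first average could also be formed from independent copies, by using a recent comparison theorem of Brazitikos ([8, Corollary 1.3]). The chaining of copies makes that theorem unnecessary here.

### 3.4 Definition of the Minorant and a Bound on Its Integral

We now prove Theorem 1.2. Normalize $I(F)=1$, write $F=e^{-V}$, and let $\Omega$ be the interior of $K$.

We use the log-concave projection of Dümbgen, Samworth and Schuhmacher ([11, Theorem 2.2]). Applied to the density $F$, their theorem says that the functional

$$G\mapsto\int GF\,dx+\int e^{-G}\,dx \tag{7}$$

attains a finite minimum over the lower semicontinuous convex functions $G:\mathbf R^n\to(-\infty,\infty]$ that tend to infinity at infinity. The minimizer $G$ is finite on $\Omega$, is infinite outside $K$, and satisfies $\int e^{-G}=1$. By compactness of $K$ it is bounded below. So

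$$S=\sup_{x\in\Omega}\big(V(x)-G(x)\big)$$

is finite. Define $L=e^{-G-S}$ on $\Omega$, and $L=0$ elsewhere. This is a log-concave minorant with $I(L)=e^{-S}$, and we have to bound $S$.

*The optimality condition.* Let $\ell$ be affine, let $T>0$, and put $h=e^{-T(G-\ell)}$. The function $h$ is bounded. For small $\epsilon>0$, the map $u\mapsto u+\epsilon e^{-Tu}$ is convex and increasing on $[\inf(G-\ell),\infty)$. Composing it with $G-\ell$ shows that $G+\epsilon h$ is admissible in (7). Taking the derivative at $\epsilon=0^+$ gives

$$\int hF\,dx\ \ge\ \int he^{-G}\,dx. \tag{8}$$

*A point of near contact.* Choose a point of $\Omega$ at which $V-G\ge S-\beta$, and translate it to the origin. Let $\ell_0$ be an affine function supporting $G$ at 0, and define on $\Omega$

$$U=G-\ell_0,\qquad W=V-\ell_0-S.$$

The function $U$ is convex and nonnegative, with $U(0)=0$. The function $W$ is bounded, continuous and $\beta$-convex, with $W\le U$ and $W(0)\ge-\beta$.

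The set $K_0=\{x\in\Omega:U(x)\le\beta\}$ is a convex neighborhood of 0. Let $\|x\|=\inf\{t>0:x/t\in K_0\}$ be its gauge. Since $U(x/t)\le U(x)/t$ for $t\ge1$,

$$\|x\|\le1+U(x)/\beta\qquad\text{for }x\in\Omega. \tag{9}$$

We check that (3) holds. Let $y\in\Omega$ and $t>\|{-y}\|$. Then $-y/t\in K_0$, so $W(-y/t)\le\beta$. The origin is the convex combination of $y$ and $-y/t$ with weights $1/(1+t)$ and $t/(1+t)$. Therefore

$$-\beta\le W(0)\le\frac{W(y)+t\beta}{1+t}+\beta.$$

This gives $W(y)\ge-3\beta(1+t)$, and (3) follows as $t$ decreases to $\|{-y}\|$.

*Two centered vectors.* Fix $T$ by $T+1=\max(4,2n/\beta)$. For $\theta\in\mathbf R^n$ put

$$N(\theta)=\int_\Omega e^{\theta\cdot x-(T+1)U(x)}\,dx,\qquad N'(\theta)=\int_\Omega e^{\theta\cdot x-TU(x)-W(x)}\,dx.$$

Take $\ell=\ell_0+(\theta\cdot x+\ell_0)/T$ in (8), so that $h=e^{\theta\cdot x+\ell_0-TU}$. The inequality becomes

$$N'(\theta)\ge e^SN(\theta)\qquad\text{for all }\theta.$$

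Both integrands are positive near 0, so $N$ and $N'$ tend to infinity with $|\theta|$. Let $\theta_0$ minimize $N$, and let $\theta_1$ minimize $N'$. Then $N'(\theta_1)\ge e^SN(\theta_1)\ge e^SN(\theta_0)$.

Let $X$ and $X'$ have densities proportional to the integrands of $N(\theta_0)$ and $N'(\theta_1)$, respectively. The gradients vanish at the minima, so both vectors are centered. The vector $X$ is log-concave. The relative entropy $D=D(X'\|X)$ is finite because $Ue^{-TU}$ and $W$ are bounded. The linear terms have expectation zero, and so

$$D=\mathbf EU(X')-\mathbf EW(X')-\ln\frac{N'(\theta_1)}{N(\theta_0)}\ \le\ \mathbf EU(X')-\mathbf EW(X')-S. \tag{10}$$

*The term $U$ is small.* The function $\Phi(x)=(T+1)U(x)-\theta_0\cdot x$ is convex and vanishes at 0. Thus $\Phi(x/2)\le\Phi(x)/2$, and

$$\int_\Omega e^{-\Phi(x)/2}\,dx\le\int_\Omega e^{-\Phi(x/2)}\,dx\le2^n\int_\Omega e^{-\Phi(x)}\,dx.$$

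In other words, $\mathbf Ee^{\Phi(X)/2}\le2^n$. Apply (2) with $g=\Phi/2$, first to $X$ itself and then to $X'$. Since both vectors are centered,

$$\mathbf EU(X)\le\frac{2n}{T+1}\le\beta,\qquad\mathbf EU(X')\le\frac{2(D+n)}{T+1}\le\frac D2+\beta. \tag{11}$$

*The bound on $S$.* By (9) and (11) we have $\mathbf E\|X\|\le2$, so Proposition 3.3 applies. Combining it with (10) and (11), and recalling that $b=\beta/\ln 2$, we get

$$S\le\beta+b\ln(C\psi^5\ln n)+3b\ln(1+D)-\frac D2.$$

Since $1+D\le(1+6b)e^{D/(6b)}$, the last two terms add up to at most $3b\ln(1+6b)$. Hence

$$S\le b\ln\big(C\psi^5(1+\beta)^3\ln n\big). \tag{12}$$

The bound $\psi\le C$ completes the proof of Theorem 1.2. $\square$

The full strength of the KLS bound is needed here only for the exact exponent. Klartag's earlier estimate $\psi^2\le C\ln n$ ([16]) turns (12) into the same theorem with $(\ln n)^{7/2}$ in place of $\ln n$.

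### 3.5 A Function with a Large Gap

We prove Theorem 1.3. Let $q=\lceil b\rceil$ and $r=\lfloor n/q\rfloor$. Choose $q$ disjoint blocks of $r$ coordinates each, and let $x^{(j)}$ be the restriction of $x$ to block $j$. On the cube $[0,2n]^n$ define

$$F(x)=\exp\Big(w(x)-\sum_{i=1}^nx_i\Big),\qquad w(x)=\frac bq\sum_{j=1}^q\ln\big(1+\|x^{(j)}\|_\infty\big).$$

For vectors $x,y$ with nonnegative entries, put $u=1+\|x\|_\infty$ and $v=1+\|y\|_\infty$. Then

$$1+\|\lambda x+(1-\lambda)y\|_\infty\ \ge\ \max\big(\lambda u,(1-\lambda)v\big)\ \ge\ \frac{\lambda u+(1-\lambda)v}2\ \ge\ \frac{u^\lambda v^{1-\lambda}}2. \tag{13}$$

So each logarithm in $w$ satisfies (1) with error $\ln2$, and $F$ is $\beta$-log-concave. The Lipschitz constant of $\ln F$ is at most $n+b\le2n$. Rescaling to the unit cube gives $\alpha\le4n^2$ and does not change the gap. The formula can clearly be evaluated in polynomial time.

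*The integral of $F$.* Let $\xi_1,\xi_2,\dots$ be independent exponential variables of mean 1, and let $H_r=\sum_{i\le r}1/i$. The maximum of $\xi_1,\dots,\xi_r$ has the law of $\sum_{i\le r}\xi_i/i$. The concavity of the logarithm gives

$$\mathbf E\ln\max_{i\le r}\xi_i\ \ge\ \ln H_r+\mathbf E\ln\xi_1\ \ge\ \ln H_r-1. \tag{14}$$

Let $X_i=\xi_i\bmod2n$. The vector $X=(X_1,\dots,X_n)$ has density $e^{-\sum x_i}/N_0$ on the cube, where $N_0$ is the normalizing constant. We have

$$\ln\big(1+\max_{i\le r}X_i\big)\ \ge\ \ln\max_{i\le r}\xi_i-\sum_{i\le r}\xi_i\mathbf 1_{\{\xi_i\ge2n\}},$$

since the right side is negative whenever one of the indicators is nonzero. The sum has expectation at most $n(2n+1)e^{-2n}\le1$. Thus $\mathbf Ew(X)\ge b(\ln H_r-2)$, and

$$I(F)=N_0\,\mathbf Ee^{w(X)}\ge N_0\,(H_r/e^2)^b. \tag{15}$$

*The integral of a minorant.* Let $L$ be a log-concave minorant, and let $Y$ have density $L/I(L)$ and mean $m$. The function $g(x)=\ln L(x)+\sum x_i$ is concave, and $g\le w$. By Jensen's inequality,

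$$\ln\frac{I(L)}{N_0}=\mathbf Eg(Y)-D(Y\|X)\le w(m)-D(Y\|X).$$

Let $i_j$ be the index of a largest coordinate of $m$ in block $j$, and put $a=b/q\le1$. The inequality $\ln(1+t)\le1/5+t/2$ gives

$$w(m)\le\frac b5+\frac a2\sum_{j=1}^q\mathbf EY_{i_j}.$$

Now use (2), the independence of the coordinates of $X$, and $X_i\le\xi_i$:

$$\ln\frac{I(L)}{N_0}\le\frac b5+q\ln\mathbf Ee^{a\xi_1/2}=\frac b5-q\ln\Big(1-\frac a2\Big)\le\frac b5+b\ln2\le b.$$

Comparing with (15), we get $\Gamma(F)\ge(H_r/e^3)^b$. Finally, $H_r\ge\ln(r+1)\ge\ln(n/q)\ge\frac12\ln n$ and $2e^3<41$. $\square$

### 3.6 The Value at the Centroid

We prove Corollary 1.4. Assume that $\mathrm{vol}(K)=1$, and let $X$ be uniform on $K$. For $0<t\le1/\beta$, apply Theorem 1.2 to the $t\beta$-log-concave function $e^{tf}$. We obtain a log-concave minorant $L_t$ with

$$\ln I(L_t)\ \ge\ \ln I(e^{tf})-t\beta\log_2(C\ln n)\ \ge\ t\,\mathbf Ef(X)-t\beta\log_2(C\ln n).$$

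Let $Y_t$ have density $L_t/I(L_t)$ and mean $m_t$. As in the previous subsection, Jensen's inequality gives $\ln I(L_t)\le tf(m_t)-D(Y_t\|X)$. Therefore

$$\mathbf Ef(X)-f(m_t)+\frac1tD(Y_t\|X)\le\beta\log_2(C\ln n).$$

Since $f$ is bounded, $D(Y_t\|X)=O(t)$. By Pinsker's inequality, $m_t\to z$ as $t\to0$. Dropping the entropy term and passing to the limit proves the upper bound.

For the lower bound take the simplex $\{x\ge0:\sum x_i\le n+1\}$ and $f(x)=b\ln(1+\|x\|_\infty)$, which satisfies (1) by (13). The centroid is $z=(1,\dots,1)$, so $f(z)=\beta$. A uniform point of the simplex has coordinates $\xi_i/\bar\xi$, $i\le n$, where $\bar\xi$ is the average of $\xi_1,\dots,\xi_{n+1}$. Since $\mathbf E\ln\bar\xi\le0$, inequality (14) shows that the average of $f$ is at least $b(\ln\ln n-1)$. Subtracting $\beta$ leaves at least $\beta(\log_2\ln n-3)$. $\square$

## 4 Conclusions

For fixed $\beta$, making a $\beta$-log-concave function log-concave by lowering it costs a factor $\Theta((\ln n)^{\beta/\ln2})$ of the integral in the worst case.

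Raising it can cost much more. Take the function of Section 3.5 with $\beta=\ln2$, for which $I(F)\le1+H_n$. A point $x$ with $\sigma=\sum x_i\le2n$ is a convex combination of the points $\sigma e_i$ on the coordinate axes. So every log-concave majorant is at least $(1+\sigma)e^{-\sigma}$ at $x$, and its integral is $\Omega(n)$. Thus Theorem 1.2 has no counterpart for majorants.

We have not determined the gap for large $\beta$. Our two bounds differ by a factor $(C(1+\beta))^{3\beta/\ln2}$, and for $\beta\ge n^{1/3}$ Theorem 1.2 no longer improves on the Hyers–Ulam bound. Can the factor $(1+\beta)^3$ be removed?

Theorem 1.2 is also only an existence statement. It would be interesting to know whether, for constant $\beta$ and polynomially bounded $\alpha$, a log-concave minorant of comparable integral can be evaluated in polynomial time from the values of $F$.
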